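# RARE: Sharp Limits on the Gain from Adaptive Sampling over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner chooses each query after seeing the earlier answers, whereas a non-adaptive design commits to all queries at once. Adaptivity is known to help randomized algorithms over convex classes. When only function values can be queried, however, no general limit on the gain has been available, even for estimating a mean. We determine this limit through a reduction called RARE (rehearse and regress). It runs the adaptive algorithm on a random combination of simulated functions, reuses the resulting queries on the real function, and combines the simulated functions by least squares. The reduction allows any set of admissible linear queries, with or without Gaussian noise. It has two main consequences: (i) over every compact symmetric convex class, $3n$ non-adaptive queries match the error of $n$ adaptive queries up to a factor $O(\sqrt n)$ for means, $O(n^{1-1/q})$ for $L_q$ error with $2\le q<\infty$, and $o(n)$ in any norm; and (ii) over Hilbert balls, the factor for means and $L_2$ error is a universal constant. We show that the orders $\sqrt n$ and $n^{1-1/q}$ are attained. Without symmetry, the bounds in (i) hold up to logarithmic factors.

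## 1 Introduction

When labels are expensive, a learner must decide how to collect them. It can request them one at a time and let each answer guide the next request, or it can fix a possibly random batch in advance. A batch is easier to deploy and can be labeled in parallel. A basic question in active learning is how much accuracy this convenience costs.

Without structure the cost can be enormous, as binary search for a threshold shows. Many regression models, however, are convex and symmetric. Examples include kernel balls, smoothness classes, and $\ell_1$-bounded combinations of features or neurons. For linear problems over such classes, adaptivity improves deterministic algorithms by at most a factor of two (Bakhvalov, 1971; Gal and Micchelli, 1980). Whether it helps randomized algorithms remained open for decades (Novak, 1996), until Heinrich (2024a) found a polynomial gain. Heinrich (2024b) then obtained a gain of order $n^{1/4}$, up to logarithms, for estimating a mean from $n$ function values.

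These examples leave the largest possible gain undetermined. First, the general upper bounds of Krieg, Novak and Ullrich (2025, 2026) assume that every continuous linear functional can be queried. They do not constrain mean estimation from labels, since under that assumption one query reveals the mean. To our knowledge, no bound depending only on $n$ was known for this problem. Second, it was unclear whether the exponent $1/4$ could be exceeded. Third, one would like to know which features of the class and the loss allow a gain at all.

We address all three questions. First, we give a reduction from adaptive to non-adaptive algorithms that works for any set of admissible linear queries. Second, we construct matching examples, so that **the largest gain for mean estimation over compact symmetric convex classes is $\Theta(\sqrt n)$**. Here the gain compares $n$ adaptive queries with $3n$ non-adaptive ones. Third, we show that for classes of type $p\in[1,2]$ and error in $L_q$, $2\le q<\infty$, the largest gain has order exactly $n^{1/p-1/q}$.

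### 1.1 Related work

**Active learning and adaptive sensing.** Castro, Willett and Nowak (2005) showed that active learning improves noisy regression rates for piecewise constant functions, but not for Hölder classes. Arias-Castro, Candès and Davenport (2013) proved limits on adaptive sensing under noise. Indyk, Price and Woodruff (2011) obtained large savings in sparse recovery. Each of these results concerns a specific class.

**The adaption problem.** With arbitrary linear measurements, gains of order $\sqrt n$ in Euclidean norm (Kunsch, Novak and Wnuk, 2024) and $n$ in uniform norm (Kunsch and Wnuk, 2024) are known, up to logarithms. In that model, Krieg, Novak and Ullrich (2025) showed that adaptivity and randomization improve the polynomial convergence rate over symmetric classes by at most one. Their 2026 sequel treats non-symmetric convex classes. For the non-symmetric class of monotone functions, Novak (1992) found a gain of order $\sqrt n$ in integration. Krieg and Ullrich (2026) survey the area.

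**Techniques.** Adaptivity does not help on average under a Gaussian prior (Wasilkowski and Woźniakowski, 1984), and truncated Gaussian priors are a standard source of lower bounds (Heinrich, 1992). We must instead handle an arbitrary prior. To do so, we combine the Savage–Dickey density ratio (Dickey, 1971) with the classical leave-one-out identity for least squares. The argument follows the principle that stability implies generalization (Bousquet and Elisseeff, 2002). The new step is that *every* adaptive algorithm is stable under deletion of a typical summand of a Gaussian input. We also use the median device of Nemirovsky and Yudin (1983). Our example follows the pilot-and-allocate pattern of Heinrich (2024b), with a different function class.

### 1.2 Paper organization

Section 2 defines the model. Section 3 presents RARE and the upper bounds, and Section 4 gives the matching examples. Section 5 discusses what remains open. The Supplement contains the proofs.

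### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $e_j$ for a coordinate vector, and $A^+$ for the Moore–Penrose inverse. The letters $g$ and $g'$ denote independent standard Gaussian vectors. The gauge of a symmetric convex set $\mathcal F$ is $\|f\|_{\mathcal F}=\inf\{t>0:f\in t\mathcal F\}$. Logarithms are natural, and $C$ is a universal constant that may change between occurrences.

## 2 Setup

The unknown $f$ lies in a known nonempty convex set $\mathcal F$ that spans a real Hausdorff topological vector space $\mathcal X$. We want to estimate $Sf$, where $S:\mathcal X\to\mathcal Y$ is linear and $\mathcal Y\ne\{0\}$ is a separable Banach space. For mean estimation, $Sf=\int f\,d\mu$. For regression, $S$ is the embedding into $L_q(\mu)$.

A nonempty set $\Lambda$ of linear functionals specifies the admissible queries. Labels correspond to point evaluations. The $t$-th query $\lambda_t\in\Lambda$ returns
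$$y_t=\lambda_t(f)+s(\lambda_t)\xi_t ,$$
where the $\xi_t$ are independent standard Gaussians. The noise level $s:\Lambda\to[0,\infty)$ is known and may be identically zero.

**Assumption 1.** The set $\mathcal F$ is compact and metrizable. The restrictions of $S$ and of every $\lambda\in\Lambda$ to $\mathcal F$ are continuous.

This holds for every closed bounded class in finite dimension. It also holds for the unit ball of a separable reproducing kernel Hilbert space in its weak topology, with point evaluations and compact $S$. We regard $\Lambda$ as a subset of $C(\mathcal F)$ with its Borel $\sigma$-field, and take $s$ to be measurable.

An *adaptive algorithm* consists of a random seed $\omega$, measurable query rules $\lambda_t(\omega,y_1,\dots,y_{t-1})$, and a measurable output $\phi(\omega,y_1,\dots,y_n)$. These are defined for all real answers. The algorithm is *non-adaptive* if its queries depend only on $\omega$. Its error is
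$$\sup_{f\in\mathcal F}\mathbb E\|Sf-\phi\|.$$
Let $e_n^{\rm ad}$ and $e_n^{\rm na}$ be the infima of this error over adaptive and non-adaptive algorithms with $n$ queries.

Two geometric quantities enter the bounds. A symmetric class has *type* $p\in[1,2]$ with constant $T\ge1$ if
$$\mathbb E\Big\|\sum_i a_ig_if_i\Big\|_{\mathcal F}\le T\Big(\sum_i|a_i|^p\Big)^{1/p}$$
for all finite families $f_i\in\mathcal F$ and $a_i\in\mathbb R$. Every symmetric convex class has type 1 with $T=1$. A Hilbert ball has type 2 with $T=1$.

For the target space, let $\tau_n$ be the least constant such that
$$\sum_{i=1}^n\|z_i\|\le\tau_n\,\mathbb E\Big\|\sum_{i=1}^ng_iz_i\Big\|\qquad\text{for all }z_1,\dots,z_n\in\mathcal Y.$$
Section S1 verifies that
$$\sqrt n\le\tau_n\le \frac{Cn}{\sqrt{\log(n+1)}}\ \text{ always},\qquad \tau_n\le\sqrt{\pi/2}\;n^{1-1/\max(q,2)}\ \text{ for }\mathcal Y=L_q,\ 1\le q<\infty. \tag{1}$$
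The case $q=2$ includes $\mathcal Y=\mathbb R$.

## 3 RARE for non-adaptive estimation

Let $\mathcal A$ be an adaptive algorithm with $n$ queries, and let $\nu$ be a Borel probability measure on $\mathcal F$. We first build a non-adaptive rule that is accurate on average over $f\sim\nu$. A minimax argument will then remove $\nu$.

The rule draws simulated functions $f_1,\dots,f_M$ from $\nu$, which we call *surrogates*. They are arranged in blocks $k=0,\dots,J$. Block $k$ has an integer parameter $b_k\ge1$, a scale $\sigma_k>0$, and
$$M_k=4^kb_k^2n$$
members. Write $k(i)$ for the block of surrogate $i$. For $v\in\mathbb R^{M+n}$, define
$$Hv=\sum_{i\le M}\sigma_{k(i)}v_if_i .$$
The last $n$ coordinates are reserved for simulated noise. The offset vector $L\in\mathbb R^{M+n}$ has entries $L_i=b_{k(i)}-1$ for $i\le M$ and $L_i=0$ otherwise.

We use two choices of parameters. Each comes with a seminorm $\|\cdot\|_*$ and a factor $\Gamma\ge1$.

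*Symmetric class of type $p$:*
$$b_k=1,\qquad \sigma_k=\frac{2^{-k}M_k^{-1/p}}{96T},\qquad \|v\|_*=\|Hv\|_{\mathcal F},\qquad \Gamma=Tn^{1/p-1}\tau_n. \tag{2}$$

*General convex class:* translate so that $0\in\mathcal F$, which changes neither minimax error. With $b_0=\lceil256\sqrt{\log(2^{25}n)}\rceil$, set
$$b_k=(k+1)b_0,\qquad \sigma_k=\frac{2^{-k}}{8b_kM_k},\qquad \|v\|_*=\max_{i\le M}\frac{|v_i|}{L_i},\qquad \Gamma=b_0\,\tau_{b_0^2n}. \tag{3}$$

For a list of queries $N=(\lambda_1,\dots,\lambda_n)$, write $Nf=(\lambda_t(f))_{t\le n}$ and form the $n\times(M+n)$ matrix
$$A=\big[\sigma_{k(1)}Nf_1,\ \dots,\ \sigma_{k(M)}Nf_M,\ \operatorname{diag}(s(\lambda_1),\dots,s(\lambda_n))\big]. \tag{4}$$

**Algorithm 1 (RARE).**

1. Independently draw $f_1,\dots,f_M\sim\nu$, a standard Gaussian $g\in\mathbb R^{M+n}$, and a seed for $\mathcal A$.
2. *Rehearse.* Run $\mathcal A$ on $h=H(L+g)$, using $g_{M+t}$ as the noise variable of answer $t$. Record its queries $N$ and form $A$.
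3. Compute $m=A^+Ag$. Accept if $|m|^2\le4n$ and $\|m\|_*\le1/8$. Otherwise return to step 1.
4. Submit the queries $N$ to the real function $f$, obtaining answers $y^f$.
5. *Regress.* Output $\widehat S=SHA^+y^f$.

Only step 4 uses real labels, so the algorithm is non-adaptive. Its output is linear in the answers.

**Proposition 1.** *Suppose Assumption 1 holds and $\mathcal A$ has error at most $\varepsilon>0$. For every $r>0$, every $\nu$, and all sufficiently large $J$, Algorithm 1 with parameters (2) or (3) satisfies*
$$\mathbb E\sqrt{\min\{\|Sf-\widehat S\|,r\}}\le C\sqrt{\Gamma\varepsilon},$$
*where $f\sim\nu$ is independent of the rehearsal.*

### 3.1 Illustration with mean estimation

The following sketch explains the factor $\sqrt n$. It is not used in the proofs. Consider a noiseless mean over a symmetric class, and a single block of $M$ surrogates with scale $\sigma\asymp1/M$. Then $h=\sigma\sum_i g_if_i$ usually lies in $\mathcal F$, so $\mathcal A$ estimates $Sh$ to accuracy about $\varepsilon$.

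**Fit.** Given the surrogates and the answers, $Sh$ is Gaussian with standard deviation $\sigma(\sum_i r_i^2)^{1/2}$. Here the $r_i$ are the residuals from regressing $Sf_i$ on $Nf_i$. The accuracy of $\mathcal A$ therefore forces a typical residual to be $O(\sqrt M\,\varepsilon)$.

**Stability.** The queries depend on the surrogates, so this good fit could be overfitting. However, the leverages of the surrogates sum to at most $n$. We show that deleting a surrogate of small leverage barely changes the law of the whole transcript. A fresh function thus behaves like a typical surrogate once $M$ is a large multiple of $n$, which gives error $O(\sqrt n\,\varepsilon)$. The additional blocks control rare functions of large leverage.

### 3.2 Theoretical guarantees

**Theorem 3.1 (Symmetric classes).** *Under Assumption 1, if $\mathcal F$ is symmetric and has type $p$ with constant $T$, then for every $n\ge1$,*
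$$e_{3n}^{\rm na}\le C\,T\,n^{1/p-1}\,\tau_n\;e_n^{\rm ad}.$$
*In particular, $e_{3n}^{\rm na}\le C\sqrt n\,e_n^{\rm ad}$ for every such class when $\mathcal Y$ is $\mathbb R$ or a Hilbert space.*

**Theorem 3.2 (General convex classes).** *Under Assumption 1, with $b_0$ as in (3), for every $n\ge1$,*
$$e_{3n}^{\rm na}\le C\,b_0\,\tau_{b_0^2n}\;e_n^{\rm ad}.$$

Substituting (1) gives the following bounds on the gain, for $n\ge2$ and up to universal constants.

| Target space | Symmetric class | Type $p$ class | General convex class |
|---|---|---|---|
| $\mathbb R$, or $L_q$ with $1\le q\le2$ | $\sqrt n$ | $Tn^{1/p-1/2}$ | $\sqrt n\log n$ |
| $L_q$ with $2\le q<\infty$ | $n^{1-1/q}$ | $Tn^{1/p-1/q}$ | $n^{1-1/q}(\log n)^{3/2-1/q}$ |
| Arbitrary | $n/\sqrt{\log n}$ | $Tn^{1/p}/\sqrt{\log n}$ | $n\log n$ |

None of these bounds depends on the dimension, the query set, or the noise level. For kernel quadrature and $L_2$ kernel regression, adaptivity gains only a constant. For means over any class satisfying Assumption 1, it improves the polynomial convergence rate by at most $1/2$.

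**Remark 1 (Equal budgets).** The factor 3 is used only to control rare large errors. For any $\eta\in(0,1)$ and $\varepsilon>e_n^{\rm ad}$, the proof also gives a non-adaptive algorithm with exactly $n$ queries whose error, for every $f$, is at most $C\Gamma\varepsilon/\eta^2$ with probability at least $1-\eta$. This algorithm is linear in the symmetric case and affine in general.

**Remark 2 (Comparison with unrestricted measurements).** Krieg, Novak and Ullrich compare adaptive randomized algorithms with non-adaptive *deterministic* ones. No such comparison is possible for general $\Lambda$. For the mean of a sufficiently large population with values in $[-1,1]$, random sampling has error at most $n^{-1/2}$, whereas every deterministic algorithm has error close to one.

## 4 Sharpness of the bounds

The extremal examples are piecewise quadratic functions observed through noiseless labels. Fix $p\in[1,2]$, $q\in[2,\infty)$, and an integer $K\ge1$. Put
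$$k_0=2\lceil q\rceil,\qquad d=4K(k_0+2),\qquad B=\lfloor n/(k_0+2)\rfloor .$$
The domain consists of $B$ disjoint copies of $[0,1]^d$, called strata, each with Lebesgue measure. Let $V$ be the space of polynomials of degree at most two on $[0,1]^d$, and set
$$\mathcal F=\Big\{(f^{1},\dots,f^{B})\in V^B:\ \sum_{a=1}^B\|f^{a}\|_{L_2}^p\le1\Big\}.$$

**Theorem 4.1 (Attainment).** *Let $n\ge k_0+2$. This class is symmetric, satisfies Assumption 1, and has type $p$ with $T=1$. There are constants $c_1,c_2>0$, depending only on $q$ and $K$, such that:*

*(i) for $Sf=\int f$, we have $e_{Kn}^{\rm na}\ge c_1$ and $e_n^{\rm ad}\le c_2n^{-(1/p-1/2)}$;*

*(ii) for recovering $f$ in $L_q$ or in the uniform norm, we have $e_{Kn}^{\rm na}\ge c_1$ and $e_n^{\rm ad}\le c_2n^{-(1/p-1/q)}$.*

Normalizing the measure turns the integral into a mean and rescales both errors equally. With $K=3$, Theorems 3.1 and 4.1 therefore identify the largest gain for each type $p$. It has order $n^{1/p-1/2}$ for means and $n^{1/p-1/q}$ for $L_q$ recovery. Taking $p=1$ gives $\Theta(\sqrt n)$ and $\Theta(n^{1-1/q})$ over all symmetric classes satisfying Assumption 1. Any larger constant multiple of the non-adaptive budget leaves these orders unchanged.

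## 5 Discussion

The largest benefit of adaptive sampling over symmetric convex classes is governed by the type of the class and the geometry of the loss. For means and for $L_q$ recovery with $2\le q<\infty$, the upper and lower bounds agree up to constants.

Several questions remain. For the uniform norm, Theorem 4.1 shows that the exponent one cannot be lowered, but we have not determined the logarithmic factor. We also do not know whether the logarithms for non-symmetric classes are necessary, or whether $3n$ can be replaced by $n$ for expected error. Our extremal class depends on $n$. Finally, Algorithm 1 is explicit for a given prior, but the worst-case design comes from a separation argument, and we make no claim about the cost of computing it.

# SUPPLEMENT

## S1 Gaussian preliminaries

For any seminorm $\chi$ on a Euclidean space, any vector $v$, and any orthogonal projector $U$,
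$$\mathbb E\chi(Ug)\le\mathbb E\chi(g),\qquad \chi(v)\le\sqrt{\pi/2}\,|v|\,\mathbb E\chi(g),\qquad \mathbb E\chi(g)^2\le4\{\mathbb E\chi(g)\}^2. \tag{S1}$$
The first inequality is Jensen's. The second is its rank-one case. The third follows from the second and the Gaussian Poincaré inequality, which give $\operatorname{var}\chi(g)\le(\pi/2)\{\mathbb E\chi(g)\}^2$.

Let $(z_i)$ be a finite family in $\mathcal Y$, and let $I$ be a set of at most $an'$ indices, where $a$ and $n'$ are positive integers. Splitting $I$ into $a$ groups and applying the first inequality in (S1) gives
$$\sum_{i\in I}\|z_i\|\le a\,\tau_{n'}\,\mathbb E\Big\|\sum_ig_iz_i\Big\|. \tag{S2}$$
In particular, $\tau_{an'}\le a\tau_{n'}$.

*Proof of (1).* Equal vectors give $\tau_n\ge\sqrt n$. For the general upper bound, order the $z_i$ by decreasing norm. Conditioning on the $|g_i|$ and averaging over the signs gives, for each $k\le n$,
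$$\mathbb E\Big\|\sum_i g_iz_i\Big\|\ge\mathbb E\max_i|g_i|\|z_i\|\ge C^{-1}\sqrt{\log(k+1)}\,\|z_k\|.$$
Divide by $\sqrt{\log(k+1)}$ and sum over $k$.

In $L_q$, put $\bar q=\max(q,2)$. Jensen's inequality gives
$$\mathbb E\Big\|\sum_i g_iz_i\Big\|_q\ge\sqrt{2/\pi}\,\Big\|\Big(\sum_i z_i^2\Big)^{1/2}\Big\|_q\ge\sqrt{2/\pi}\,\Big(\sum_i\|z_i\|_q^{\bar q}\Big)^{1/\bar q}.$$
The last step is a pointwise comparison for $q\ge2$ and the reverse Minkowski inequality for $q\le2$. Hölder's inequality completes the proof. ∎

Below, a *rehearsal* means steps 1 and 2 of Algorithm 1, without conditioning on acceptance. We also allow one extra surrogate in one block.

**Lemma S1 (Feasibility).** *For fixed surrogates in any such rehearsal, $\mathbb E\|g\|_*\le1/32$. Moreover, $\|v\|_*<1$ implies $H(L+v)\in\mathcal F$.*

*Proof.* Under (2), we have $L=0$, so the second claim is immediate. The type inequality gives
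$$\mathbb E\|g\|_*\le\frac{(\sum_k2^{-kp})^{1/p}+1}{96}\le\frac1{32}.$$

Under (3), if $\|v\|_*<1$, the coefficients $\sigma_{k(i)}(L_i+v_i)$ are nonnegative. Their sum is at most
$$2\Big(\sum_kM_k\sigma_kb_k+\max_k\sigma_kb_k\Big)\le\frac34.$$
Since $0\in\mathcal F$, the second claim follows.

For the first claim, use $L_i\ge b_{k(i)}/2\ge1$ and $\mathbb E[|g_i|;|g_i|>t]\le e^{-t^2/2}$ with $t=L_i/64$. This gives
$$\mathbb E\|g\|_*\le\frac1{64}+\sum_k2\cdot4^knb_k^2e^{-b_k^2/2^{15}}\le\frac1{64}+2^{17}n\sum_k4^k(2^{25}n)^{-(k+1)}\le\frac1{32}.$$
The middle step uses $b_k^2e^{-b_k^2/2^{16}}\le2^{16}$ and the definition of $b_0$. ∎

Now fix the seed and the surrogates. Every $y\in\mathbb R^n$ determines queries $N$ and a matrix $A$ through (4). Define, as functions of $y$,
$$\Pi=A^+A,\qquad m=A^+(y-AL).$$
The rehearsal answers satisfy $y=A(L+g)$, so this agrees with the $m$ in Algorithm 1.

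Row $t$ of $A$ depends only on $y_1,\dots,y_{t-1}$. Conditioning on one answer at a time therefore gives
$$g\mid y\ \sim\ \mathcal N(m,I-\Pi).$$
Taking first and second moments yields
$$\mathbb Em=0,\qquad \mathbb E|m|^2=\mathbb E\operatorname{tr}\Pi\le n. \tag{S3}$$

Define
$$z_i=SH(I-\Pi)e_i,\qquad G=\mathbb E_{g'}\Big\|\sum_ig_i'z_i\Big\|,\qquad \mathcal E=\mathbb E\big[\|Sh-\phi\|\,\mathbf 1\{h\in\mathcal F\}\mid y\big].$$
The input $h$ is independent of the seed and the noise coordinates. Hence, after averaging over the entire rehearsal,
$$\mathbb E\,\mathcal E\le\varepsilon. \tag{S4}$$

**Lemma S2 (Fit).** *If $\|m\|_*\le1/4$, then $G\le2\mathcal E$.*

*Proof.* Let $W=(I-\Pi)g'$. On the symmetric event $\{\|W\|_*\le1/2\}$, both $m+W$ and $m-W$ give inputs in $\mathcal F$, by Lemma S1. The output $\phi$ is fixed given $y$, so its average error on these two inputs is at least $\|SHW\|$. Thus
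$$\mathcal E\ge\mathbb E\big[\|SHW\|;\ \|W\|_*\le1/2\big].$$
The complementary event has probability at most $1/16$, by (S1), Lemma S1 and Markov's inequality. By Cauchy–Schwarz and (S1), it contributes at most $2G/4$ to $G=\mathbb E\|SHW\|$. ∎

## S2 Deleting one surrogate

Keep the seed and the surrogates fixed. Consider a surrogate $f_j$ with scale $\sigma$, block parameter $b$, and offset $\beta=b-1$. We list its coordinate last. A superscript $\circ$ refers to the rehearsal with this surrogate deleted.

Let $P$ and $Q$ be the laws of $y$ with and without $f_j$. Equivalently, $Q$ is obtained by fixing $g_j=-\beta$.

Treat $f_j$ as the real function for the reduced rehearsal. As functions of $y$, define
$$w=(A^\circ)^+Nf_j,\qquad R=\|Sf_j-SH^\circ w\|,\qquad \delta=\big(|w|^2+\langle w,m^\circ\rangle^2\big)^{1/2}, \tag{S5}$$
except that $\delta=\infty$ if $Nf_j\notin\operatorname{range}A^\circ$. These quantities do not depend on $\sigma$ or $b$. Also put
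$$\ell=\Pi_{jj},\qquad x=b\,(\ell+m_j^2)^{1/2}.$$
We restrict attention to $y\in\operatorname{range}A$, which holds almost surely under both laws.

**Lemma S3 (Stability).**

*(a) We have $\delta<\infty$ if and only if $\ell<1$. On this event, $Q$ has density*
$$\rho=(1-\ell)^{-1/2}\exp\Big\{\frac{\beta^2}2-\frac{(\beta+m_j)^2}{2(1-\ell)}\Big\}$$
*with respect to $P$.*

*(b) If $b\sigma\delta\le1$, then $\rho\le7$, $\ \sigma R\le2\|z_j\|$, and $|m-(m^\circ,0)|\le\sqrt2$.*

*(c) If $x\le1/3$, then $b\sigma\delta\le2x$.*

*(d) $Q(b\sigma\delta>1)\le12\,\mathbb E_Px^2$.*

*Proof.* **Part (a).** We have $\ell<1$ exactly when some vector in $\ker A$ has a nonzero $j$-th coordinate. This is equivalent to $Nf_j\in\operatorname{range}A^\circ$.

Let $\ell_t$ and $\rho_t$ be computed from the first $t$ answers, with $\ell_0=0$ and $\rho_0=1$. The sequence $\ell_t$ is nondecreasing, and $\ell_t$ is determined by the first $t-1$ answers. When $\ell_t<1$, the quantity $\rho_t$ is the posterior density of $g_j$ at $-\beta$ divided by its prior density there.

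We prove by induction that the laws of the first $t$ answers have density ratio $\rho_t$ on $\{\ell_t<1\}$. Fix a history of length $t-1$ with $\ell_t<1$. Under $P$, the conditional law $\gamma$ of $g$ is the standard Gaussian conditioned on the affine subspace determined by that history. Under $Q$, it is $\gamma$ further conditioned on $g_j=-\beta$.

Under $\gamma$, the pair $(g_j,y_t)$ is Gaussian, and $\operatorname{var}(g_j\mid y_t)=1-\ell_t>0$. There are two cases.

- If $y_t$ is constant on the affine subspace, both conditional laws of $y_t$ are the same point mass, and $\rho_t=\rho_{t-1}$.
- Otherwise the pair is nondegenerate. By Bayes' formula, the law of $y_t$ given $g_j=-\beta$ has density $\rho_t/\rho_{t-1}$ with respect to its law under $\gamma$.

Multiplying by the ratio $\rho_{t-1}$ for the history completes the induction.

**Identities.** Suppose $\ell<1$, and set $c=\sigma w$ and $\zeta=\langle c,m^\circ\rangle$. Then $\sigma^2\delta^2=|c|^2+\zeta^2$. Since $c\perp\ker A^\circ$, the kernel of $A$ is the orthogonal sum of $\ker A^\circ\times\{0\}$ and the line through $(-c,1)$. Therefore
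$$1-\ell=\frac1{1+|c|^2},\qquad (I-\Pi)e_j=(1-\ell)(-c,1),\qquad \|z_j\|=(1-\ell)\sigma R. \tag{S6}$$
The vector $(m^\circ,-\beta)$ solves $Av=y-AL$. Removing its component in $\ker A$ gives
$$m=(m^\circ,-\beta)+(1-\ell)(\beta+\zeta)(-c,1),\qquad m_j=(1-\ell)\zeta-\beta\ell. \tag{S7}$$

**Part (b).** Here $|c|\le1/b$ and $|\zeta|\le1/b$, so $\ell\le\min(1/2,b^{-2})$. The bound on $R$ follows from (S6).

By (S7), the exponent in $\rho$ equals
$$\frac{\beta^2}2-\frac{(1-\ell)(\beta+\zeta)^2}2\le\frac{\beta^2\ell}2+\beta|\zeta|\le\frac32.$$
Thus $\rho\le\sqrt2\,e^{3/2}<7$.

The coordinates of $m$ other than $j$ differ from $m^\circ$ by a vector of norm at most $b|c|\le1$. Also $|m_j|\le1/b+(b-1)/b^2\le1$. This proves the last claim of (b).

**Part (c).** If $x\le1/3$, then $\ell\le1/9$. By (S6) and (S7),
$$b^2|c|^2=\frac{b^2\ell}{1-\ell}\le\frac98x^2,\qquad b|\zeta|=\frac{b|m_j+\beta\ell|}{1-\ell}\le\frac98(x+x^2)\le\frac32x.$$
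Hence $(b\sigma\delta)^2\le4x^2$.

**Part (d).** On $\{x\le1/3\}$ we have $|\beta+m_j|\le b$, and so
$$\rho\ge1+\log\rho\ge1-\beta m_j-\frac{m_j^2}2-\frac{(\beta+m_j)^2\ell}{2(1-\ell)}\ge1-\beta m_j-x^2.$$
On $\{x>1/3\}$ we have $1-\beta m_j-12x^2\le1+x-12x^2\le0$. Using (a) and $\mathbb E_Pm_j=0$, we obtain
$$Q(x\le1/3)=\mathbb E_P[\rho;\,x\le1/3]\ge\mathbb E_P[1-\beta m_j-12x^2]=1-12\,\mathbb E_Px^2.$$
Part (c) finishes the proof. ∎

## S3 Proof of Proposition 1

Consider one rehearsal with the original block sizes, and an independent $f\sim\nu$. Let $\mathcal G$ be the acceptance event, which is independent of $f$. Jensen's inequality and Lemma S1 give $\mathbb E\|m\|_*\le1/32$. Together with (S3) and Markov's inequality, this shows that $\mathbb P(\mathcal G)\ge1/2$.

Define $R$ and $\delta$ by (S5), with $f$ as the real function and this rehearsal as the reduced one. Put $t_k=b_k\sigma_k$. Both parameter choices satisfy
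$$\frac{t_k}{t_{k-1}}\ge\frac1{32}\quad(k\ge1),\qquad \frac{\tau_{b_k^2n}}{\sigma_kM_k}\le96(k+1)^32^k\,\Gamma\quad(k\ge0). \tag{S8}$$
Under (2), the second bound uses $M_k^{1/p-1}\le n^{1/p-1}$. Under (3), it uses (S2).

Let $\kappa$ be the least $k\le J$ with $t_k\delta\le1$, and let $\kappa=\infty$ if there is none.

For a fixed $k$, form an *enlarged rehearsal* by inserting $f$ into block $k$. Write $\mathbb E_k$ for expectation over all of its randomness. In Steps 1 and 2, the symbols $m,\Pi,z_j,G$ and $\mathcal E$ refer to this rehearsal.

For each $j$ in the enlarged block, let $x_j,R_j,\delta_j,\kappa_j$ and $\mathcal G_j$ be the quantities obtained by deleting $j$ and treating $f_j$ as the real function. All are evaluated at the enlarged rehearsal's answers. The $M_k+1$ members of the block are exchangeable, so these quantities have the same joint law for every $j$.

**Step 1: large values of $\kappa$ are rare.** By exchangeability and (S3),
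$$\mathbb E_kx_j^2\le\frac{b_k^2\,\mathbb E_k(\operatorname{tr}\Pi+|m|^2)}{M_k+1}\le2\cdot4^{-k}.$$
Lemma S3(d) gives $\mathbb P(t_k\delta>1)\le24\cdot4^{-k}$. Consequently,
$$\mathbb P(\kappa=k)\le96\cdot4^{-k}\quad(0\le k\le J),\qquad \mathbb P(\kappa=\infty)\le24\cdot4^{-J}. \tag{S9}$$

**Step 2: the error at each value of $\kappa$.** Let $I_k$ be the set of $j$ in the enlarged block for which $\mathcal G_j$ holds and $\kappa_j=k$. Lemma S3(a,b) and exchangeability give
$$\mathbb E[R;\,\mathcal G,\kappa=k]\le\frac7{M_k+1}\,\mathbb E_k\sum_{j\in I_k}R_j\le\frac{14}{\sigma_kM_k}\,\mathbb E_k\sum_{j\in I_k}\|z_j\|. \tag{S10}$$

Suppose $I_k$ is nonempty, and delete any one of its members. The resulting $m^\circ$ passes the acceptance test. Lemma S3(b), (S1) and Lemma S1 then give
$$|m|^2\le(2\sqrt n+\sqrt2)^2\le12n,\qquad \|m\|_*\le\frac18+\frac{\sqrt\pi}{32}\le\frac14.$$
Thus $G\le2\mathcal E$ by Lemma S2. Moreover, the sum of $x_j^2$ over the block is at most $13b_k^2n$.

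If $k\ge1$, every $j\in I_k$ has $t_{k-1}\delta_j>1$, and hence $t_k\delta_j>1/32$. Lemma S3(c) forces $x_j\ge1/64$. It follows that $I_k$ has at most $2^{16}b_k^2n$ members. For $k=0$, the same bound follows from the size of the block.

By (S2),
$$\sum_{j\in I_k}\|z_j\|\le2^{17}\,\tau_{b_k^2n}\,\mathcal E .$$
This also holds when $I_k$ is empty. Combining it with (S4), (S8) and (S10) gives
$$\mathbb E[R;\,\mathcal G,\kappa=k]\le C(k+1)^32^k\,\Gamma\varepsilon. \tag{S11}$$

**Step 3: summation.** Apply Cauchy–Schwarz on each event $\mathcal G\cap\{\kappa=k\}$. By (S9) and (S11),
$$\mathbb E\big[\sqrt{\min(R,r)};\,\mathcal G\big]\le C\sqrt{\Gamma\varepsilon}\sum_{k\ge0}(k+1)^{3/2}2^{-k/2}+24\cdot4^{-J}\sqrt r .$$
The series converges, so the right side is at most $C\sqrt{\Gamma\varepsilon}$ for large $J$.

**Step 4: noise in the real answers.** Return to the original rehearsal. The real answers are $y^f=Nf+A\tilde\xi$, where $\tilde\xi$ is standard Gaussian on the last $n$ coordinates and zero elsewhere. Since $H\tilde\xi=0$,
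$$\|Sf-\widehat S\|\le R+\|SH\Pi\tilde\xi\|=R+\|SH(I-\Pi)\tilde\xi\|.$$
Given the rehearsal, the last term has mean at most $G$, by (S1). On $\mathcal G$, Lemma S2 gives $G\le2\mathcal E$. By (S4) and Jensen's inequality, the noise therefore adds at most $\sqrt{2\varepsilon}$ to the bound in Step 3.

Algorithm 1 uses a rehearsal conditioned on $\mathcal G$. Dividing by $\mathbb P(\mathcal G)\ge1/2$ and using $\Gamma\ge1$ proves the proposition. ∎

## S4 Proof of Theorems 3.1 and 3.2

Fix $\varepsilon>e_n^{\rm ad}$ and $r>0$. A *rule* consists of $n$ fixed queries and a linear map $U:\mathbb R^n\to\mathcal Y$. Its risk function is
$$\psi(f)=\mathbb E\sqrt{\min\{\|Sf-Uy^f\|,r\}},$$
where the expectation is over the noise. This function is continuous on $\mathcal F$, by Assumption 1 and dominated convergence.

By Proposition 1, there is a number $a=C\sqrt{\Gamma\varepsilon}$, independent of $r$, such that every prior $\nu$ admits a rule with $\int\psi\,d\nu<a$.

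**Removing the prior.** We claim that some finite convex combination of risk functions is less than $a$ everywhere. Otherwise their convex hull is disjoint from the open convex set $\{u\in C(\mathcal F):\max u<a\}$. The Hahn–Banach and Riesz theorems then give a nonzero separating measure.

This measure is nonnegative, because its integral is bounded above on that open set. After normalization it is a prior with $\int\psi\,d\nu\ge a$ for every rule, which is a contradiction.

Hence some random choice among finitely many rules satisfies
$$\sup_{f\in\mathcal F}\mathbb E\sqrt{\min\{\|Sf-\widehat S\|,r\}}\le a. \tag{S12}$$
Taking $r=a^2/\eta^2$ and applying Markov's inequality proves Remark 1.

**Combining three runs.** Now take $r=3\sup_{\mathcal F}\|Sf\|$. The theorems are trivial if this is zero. Run the randomized rule three times independently, and replace any output of norm greater than $2r/3$ by zero. This replacement never increases the error, and the new error is at most $r$. For each $f$, the three new errors $R_1,R_2,R_3$ are therefore independent and satisfy $\mathbb E\sqrt{R_i}\le a$.

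Return a member of a closest pair among the three outputs. Let $R_{\rm med}$ be the median of the three errors. The two best outputs are within $2R_{\rm med}$ of each other, and every pair contains one of them. The returned output thus has error at most $3R_{\rm med}$.

Since $R_{\rm med}\le\sum_{i<j}\sqrt{R_iR_j}$, the expected error is at most $9a^2\le C\Gamma\varepsilon$. Letting $\varepsilon\downarrow e_n^{\rm ad}$ proves both theorems. ∎

## S5 Proof of Theorem 4.1

The class is a closed ball in a finite-dimensional space, so Assumption 1 holds. For $f_i\in\mathcal F$ and real $\alpha_i$,
$$\mathbb E\Big\|\sum_i\alpha_ig_if_i\Big\|_{\mathcal F}^p\le\sum_{a=1}^B\Big(\sum_i\alpha_i^2\|f_i^{a}\|_2^2\Big)^{p/2}\le\sum_i|\alpha_i|^p.$$
Hence the class has type $p$ with $T=1$.

Let $D=\dim V$, and choose $c_0\ge1$ such that $\|v\|_\infty\le c_0\|v\|_2$ on $V$. Both numbers depend only on $q$ and $K$.

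**Adaptive upper bound.** Set $\theta=c_0(D/B)^{1/p}$. The algorithm has three steps.

1. Query $k_0$ independent uniform points in each stratum. Flag a stratum if one of its answers exceeds $\theta$ in absolute value.
2. Recover each flagged polynomial exactly from $D$ interpolation points.
3. Query one fresh uniform point in each unflagged stratum.

A flagged stratum has $\|f^{a}\|_2^p>D/B$, so at most $B/D$ strata are flagged. The total number of queries is at most $(k_0+2)B\le n$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $v$ of degree at most two on $[0,1]^d$ and a measurable subset $E$ of measure $\mu>0$, it states that
$$\|v\|_\infty\le(4d/\mu)^2\sup_E|v|.$$
Apply it to $E=\{|f^{a}|\le\theta\}$, and put $\theta_1=16d^2\theta$. For $f^{a}\ne0$ and any $0\le u\le k_0/2$,
$$\mathbb P(a\text{ is unflagged})\le\min\{1,\theta_1/\|f^{a}\|_2\}^{k_0/2}\le(\theta_1/\|f^{a}\|_2)^u.$$
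For $t\in\{2,q\}$, taking $u=t-p$ gives
$$\mathbb E\sum_{a\text{ unflagged}}\|f^{a}\|_2^t\le\theta_1^{\,t-p}. \tag{S13}$$

For the integral, add the exact integrals over the flagged strata and the fresh values from the unflagged strata. Given step 1, the errors of these values are independent and centered, with variances at most $\|f^{a}\|_2^2$. By (S13), the expected absolute error is at most $\theta_1^{1-p/2}$.

For recovery, output the exact polynomials on the flagged strata and zero elsewhere. In either $L_q$ or the uniform norm, the error is at most
$$c_0\Big(\sum_{a\text{ unflagged}}\|f^{a}\|_2^q\Big)^{1/q}.$$
By (S13), its expectation is at most $c_0\theta_1^{1-p/q}$.

Finally, $\theta_1\le16d^2c_0D\,B^{-1/p}$ and $B\ge n/\{2(k_0+2)\}$. Both stated upper bounds follow.

**Non-adaptive lower bound.** Choose a stratum uniformly at random. Draw its polynomial uniformly from the $L_2$ unit ball $\mathbb B$ of $V$, and set all other polynomials to zero. It suffices to bound the average error under this prior for each fixed seed.

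Since $Kn\le dB/2$, at least half of the strata receive at most $d$ queries. In such a stratum, some nonzero affine function $\varphi$ vanishes at all queried points. Put
$$v=\varphi^2/\|\varphi^2\|_2\in V.$$
This function is nonnegative, and $1=\|v\|_2^2\le c_0\int v$. Thus $\|Sv\|\ge1/c_0$ for each of the three targets.

For $u\in\frac12\mathbb B$, both $u$ and $u+v/2$ lie in $\mathbb B$, and they give identical answers. Their two errors therefore sum to at least $1/(2c_0)$. Integrate this inequality over $\frac12\mathbb B$, whose relative volume is $2^{-D}$. By translation invariance, the average error over $\mathbb B$ is at least $2^{-D}/(4c_0)$.

Averaging over the strata gives $e_{Kn}^{\rm na}\ge2^{-D}/(8c_0)$, which completes the proof. ∎
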